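# THE CRITICAL INTENSITY FOR NONPARAMETRIC ESTIMATION IN COUNTER MODELS

Claude

*Autonomous unpublished manuscript*

A Poisson process with an unknown intensity, bounded by $\beta$, passes through a type II counter, and only the registrations are observed. The locked times have a known distribution whose support is bounded, with endpoints $a\le b$. We ask when the cumulative intensity at time $\tau$ can be estimated from $n$ independent paths with worst-case truncated squared error of order $\tau/n$, the order attained by the estimator of Kim (1999) when the locked periods are observed. This is possible if and only if $\beta<\beta_c$, where $\beta_c=1/a$ for $a=b$ and
$$\frac1{\beta_c}=\max_{k\ge1}\frac{(a-k(b-a))_+}{(2k+1)\log(1+1/k)}\qquad\text{for }a<b.$$
Above $\beta_c$, every estimator needs a number of paths exponential in $\tau$ in the worst case. In particular, there is no finite critical intensity exactly when $b\ge2a$.

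*AMS subject classifications.* Primary 62M09; secondary 62C20, 60G55.

*Key words and phrases.* Counter model, multiplicative counting process, minimax lower bound, forbidden distances.

## 1. Introduction

Let $M$ be a Poisson process on $[0,\tau]$ with intensity $\lambda$ and cumulative intensity $A(t)=\int_0^t\lambda(s)\,ds$. A counter registers only the arrivals that find it unlocked. Its output is $N(t)=\int_0^tY(s)\,dM(s)$, where $Y(s)$ indicates that it is unlocked at time $s$. In a type I counter each registered arrival starts a locked period. In a type II counter every arrival does so, whether registered or not. In both cases $N$ follows the multiplicative intensity model of Aalen (1978).

Kim (1999) proved that Lévy process priors are conjugate in the multiplicative model. For the beta process of Hjort (1990) with parameters $A^0$ and $c$, his Bayes estimator from $n$ paths is
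$$\int_0^\tau\frac{c(s)\,dA^0(s)+dN_\bullet(s)}{c(s)+Y_\bullet(s)},\tag{1.1}$$
where the dot denotes summation over the paths. He applied it to type I counters by conditioning on the random locked times, and pointed out that other predictable thinnings can be treated in the same way. The formula requires $Y$ to be observed. When the locked times are random, the registrations do not reveal $Y$.

We determine how far this requirement can be dropped by any method, Bayesian or not. Suppose that $\lambda\le\beta$ and that the locked times have a known distribution with bounded support, with endpoints $a\le b$. We use squared error truncated at 1. When $Y$ is observed, (1.1) has risk $O(\tau/n)$. For type I counters this order remains attainable without $Y$. For type II counters it remains attainable, uniformly over $\lambda\le\beta$, exactly when $\beta$ is below the critical value $\beta_c$ given in the abstract. Above $\beta_c$, the necessary sample size is exponential in $\tau$.

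The critical value depends on the distribution only through $a$ and $b$. It is infinite if $b\ge2a$, and it equals $3\log2/(2a-b)$ if $1.025a\le b<2a$. As $b\downarrow a$ it tends to $2/a$, which is twice its value for a constant locked time.

The renewal theory of counters goes back to Feller (1948) and Pyke (1958). For constant intensity and constant locked time $a$, it is classical that the output rate $\lambda e^{-\lambda a}$ of a type II counter peaks at $\lambda=1/a$; see Yu and Fessler (2000) for moment formulas. Hofer-Temmel (2015) identified this output as Shearer's point process, whose law is determined by its mean. We use that idea in the lower bound. Rapp, Ma, Dawson and Goyal (2019) and Jorgensen and Johnson (2026) studied information bounds for parametric intensities behind type I counters. Bingham and Pitts (1999) and Hall and Park (2004) estimated the locked time distribution from observed busy periods under a constant intensity. We know of no earlier minimax result for an unknown intensity function behind a type II counter with random locked times.

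Section 2 describes the model and solves the extremal problem that produces $\beta_c$. Section 3 proves the lower bounds and constructs an estimator of optimal order below $\beta_c$. Section 4 gives examples, and two technical lemmas are proved in the Appendix.

Throughout, $\tau\ge1$ and intensities vanish outside $[0,\tau]$. No smoothness is assumed. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and on the locked time distribution.

## 2. Counters and forbidden distances

The counter is of type II unless stated otherwise, and it is unlocked at time 0. An arrival at $s$ locks it during $(s,s+X]$, where the positive variables $X$ are i.i.d. and independent of $M$. Write $G(x)=\Pr\{X<x\}$ and $\bar G=1-G$. Let $a$ and $b<\infty$ be the smallest and largest points of the support of $X$.

For $s\le t$, define
$$q_{s,t}(v)=1\{v\le s\}\,\bar G(t-v),\qquad H(s,t)=\int q_{s,t}(v)\lambda(v)\,dv,\qquad h(t)=H(t,t).$$
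Since $h(t)=A(t)-\mathrm E A(t-X)$, the bound $0\le\lambda\le\beta$ implies that $0\le h\le\beta b$ and that $h$ is $\beta$-Lipschitz.

The first two factorial moment densities of $N$ are
$$m(t)=\lambda(t)e^{-h(t)},\qquad m_2(s,t)=m(s)m(t)G(t-s)e^{H(s,t)},\quad s<t.\tag{2.1}$$
These follow from the Mecke formula [Last and Penrose (2018), Chapter 4]. The number of arrivals that lock the counter at $t$ is Poisson with mean $h(t)$. The number that lock it at $s$ or at $t$ is Poisson with mean $h(s)+h(t)-H(s,t)$. The factor $G(t-s)$ is the probability that the lock started at $s$ ends before $t$.

Formula (2.1) suggests where the difficulty lies. Pairs of registrations reveal $H(s,t)$ when $t-s>a$, and its derivative in $s$ reveals $\lambda(s)$ when also $t-s<b$. The part of the support of $\lambda$ that is not revealed in this way contains no two points whose distance lies in $(a,b)$. On that part, $\lambda$ has to be recovered recursively from $\lambda=me^h$, and errors may accumulate. The next theorem controls this accumulation.

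For $0\le a<b$, define $\beta_c(a,b)\in(0,\infty]$ by
$$\frac1{\beta_c(a,b)}=\max_{k=1,2,\dots}\frac{(a-k(b-a))_+}{(2k+1)\log(1+1/k)}.\tag{2.2}$$
The right side is continuous on $\{0\le a<b\}$, because locally only finitely many terms are nonzero. Put $\beta_c(a,a)=1/a$.

**THEOREM 2.1.** *Let $0<a<b$ and $0<\beta<\beta_c(a,b)$. Let $E\subset\mathbb R$ be a compact set in which no two points have their distance in $(a,b)$. Then the solution of*
$$z(t)=1+\beta\int_{E\cap[t-a,t]}z(v)\,dv,\qquad t\in E,$$
*is bounded by a constant depending only on $a$, $b$ and $\beta$.*

**PROOF.** Put $d=(a+b)/2$ and $\sigma=b-a$. Let $\psi$ solve the Volterra equation
$$\psi(t)=1+\beta\int_{E\cap[t-d,t]}\psi(v)\,dv,\qquad t\in\mathbb R.$$
Then $\psi\ge1$, $\psi$ is Lipschitz, and $\psi=z$ on $E$. Let
$$D=\max_{t\in E}\{\psi(t)+\psi(t+d)\}.$$
It suffices to bound $D$. After a translation, the maximum is attained at $0\in E$.

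Consider $E_+=E\cap[0,d]$ and $E_-=(E+d)\cap[0,d]$. By the hypothesis on $E$, these sets are at distance at least $\sigma/2$. Moreover, $0\in E_+$ and $d\in E_-$. Read from left to right, their union therefore consists of an even number $2k+2$ of alternating runs, with $k\ge0$. Counting the $2k+1$ gaps between runs gives
$$|E_+|+|E_-|\le d-(2k+1)\sigma/2=a-k\sigma.\tag{2.3}$$
In particular, $k\le a/\sigma$.

Put $x(t)=\psi(t)/D$ on $[0,d]$. Almost everywhere,
$$x'=\beta x\ \text{ on }E_+,\qquad 0<-x'(t)=\beta\psi(t-d)/D\le\beta(1-x(t))\ \text{ on }E_-,$$
and $x'=0$ elsewhere. The inequality on $E_-$ follows from the definition of $D$, which also gives $0<x<1$ and $x(0)+x(d)=1$. The total variation of $x$ is
$$V=\frac\beta D\int_{E\cap[-d,d]}\psi(v)\,dv=1-\frac2D.$$
We now have
$$\begin{aligned}\beta(|E_+|+|E_-|)&\ge\int_{E_+}\frac{x'}{x}\,dt+\int_{E_-}\frac{|x'|}{1-x}\,dt\\&=\frac12\int_0^d\frac{|x'|}{x(1-x)}\,dt+\frac12\Big[\log\{x(1-x)\}\Big]_0^d.\end{aligned}\tag{2.4}$$
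The last term vanishes because $x(0)+x(d)=1$.

During each run, $x$ sweeps monotonically through a subinterval of $(0,1)$. Reflect the last of these intervals about $1/2$. This preserves the integral of $1/\{y(1-y)\}$ over it. The reflected interval ends at $1-x(d)=x(0)$, where the first interval begins, so the two can be joined. We are left with $2k+1$ intervals of total length $V$.

Over an interval of length $l$, the integral of $1/\{2y(1-y)\}$ is smallest when the interval is centered at $1/2$, and it then equals $\log\{(1+l)/(1-l)\}$. This expression is convex in $l$. Hence (2.3) and (2.4) yield
$$\beta(a-k\sigma)\ge(2k+1)\log\frac{2k+1+V}{2k+1-V}.\tag{2.5}$$
As $V\uparrow1$, the right side tends to infinity if $k=0$. If $k\ge1$, it tends to $(2k+1)\log(1+1/k)$, which exceeds the left side because $\beta<\beta_c(a,b)$. Only finitely many $k$ are possible. Thus $V$ is bounded away from 1, and $D$ is bounded. □

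## 3. Minimax risk

We observe independent copies $N_1,\dots,N_n$ of $N$, and $G$ is known. Write $\beta_c=\beta_c(a,b)$ and, for $0<\beta<\infty$, define
$$R_n(\tau)=\inf_{\hat A}\ \sup_{0\le\lambda\le\beta}\ \mathrm E_\lambda\min\{1,(\hat A-A(\tau))^2\}.$$
The infimum is over all estimators, including randomized ones. We begin with the lower bounds.

**THEOREM 3.1.** *For all $n\ge1$ and $\tau\ge1$,*
$$R_n(\tau)\ge\begin{cases}c\min\{1,\tau/n\}&\text{for every }\beta,\\ c\min\{1,\tau^2/n\}&\text{if }\beta=\beta_c,\\ c\min\{1,e^{c\tau}/n\}&\text{if }\beta>\beta_c.\end{cases}$$

**PROOF.** We use Le Cam's two-point bound [Tsybakov (2009), Chapter 2]. If two admissible intensities give laws of $N$ with Kullback–Leibler divergence at most $1/n$, and their values of $A(\tau)$ differ by $\Delta$, then
$$R_n(\tau)\ge c\min\{1,\Delta^2\}.\tag{3.1}$$

For the constant intensities $\beta(1-x)$ and $\beta$, the divergence is at most $\beta\tau x^2$, even if all arrivals are observed. Taking $x=\min\{1,(\beta\tau n)^{-1/2}\}$ proves the first bound.

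Now let $\beta\ge\beta_c$. If $a=b$, put $U=[0,\infty)$. If $a<b$, take a maximizing $k$ in (2.2) and put
$$p=\frac{a+b}{2k+1},\qquad\omega=\frac{a-k(b-a)}{2k+1},\qquad U=\bigcup_{j\ge0}[jp,jp+\omega].$$
Then $kp+\omega=a$ and $(k+1)p-\omega=b$, so no distance in $U$ lies in $(a,b)$. In either case, if the intensity vanishes off $U$, the counter almost surely behaves as though every locked time were equal to $a$.

For such an intensity,
$$m(t)=\lambda(t)\exp\{A(t-a)-A(t)\}.\tag{3.2}$$
By the Mecke formula, the factorial moment density of $N$ at $t_1<\dots<t_j$ is $\prod_im(t_i)$ if all the gaps exceed $a$, and zero otherwise. The number of registrations is bounded, so these densities determine the law. Given that the first registration is at $T=s$, there is none in $(s,s+a]$, and $N$ on $(s+a,\tau]$ has its unconditional law. Therefore the conditional law of $N$ given $T$ depends only on the restriction of $m$ to $[a,\tau]$.

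We construct intensities for which this restriction is the same. Let $\phi=0$ on $(-\infty,0)$, $\phi(0)=1$ and
$$\phi'(t)=\beta1_U(t)\{\phi(t)-\phi(t-a)\},\qquad t>0.$$
The function $\phi$ is nondecreasing. For $0\le\alpha\le1$ and $0\le t\le\tau$, define
$$\lambda_\alpha(t)=\beta1_U(t)\,\frac{1-\alpha+\alpha\phi(t-a)}{1-\alpha+\alpha\phi(t)}.$$
Then $0\le\lambda_\alpha\le\beta1_U$, and differentiation shows that its integral is
$$A_\alpha(t)=A_0(t)-\log\{1-\alpha+\alpha\phi(t)\}.\tag{3.3}$$
By (3.2), $m(t)$ does not depend on $\alpha$ for $t\ge a$.

The likelihood ratio of $N$ under $\lambda_\alpha$ with respect to $\lambda_0$ is consequently that of $T$. It equals $1-\alpha+\alpha Z$, where $Z=\phi(T-a)$ if there is a registration and $Z=\phi(\tau)$ otherwise. In particular $\mathrm E_0Z=1$. Bounding the divergence by the chi-square divergence shows that it is at most $\alpha^2\mathrm E_0Z^2$. With $\alpha=(n\mathrm E_0Z^2)^{-1/2}$, (3.1) and (3.3) give
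$$R_n(\tau)\ge c\min\Big\{1,\frac{(\phi(\tau)-1)^2}{n\,\mathrm E_0Z^2}\Big\}.\tag{3.4}$$

It remains to find the growth of $\phi$. If $a<b$, let $x_j>0$ be its increment over $[jp,jp+\omega]$. For $j>k$, the delayed term $\phi(t-a)$ equals $\phi((j-k)p)$ throughout this interval. Hence
$$x_j=(e^{\beta\omega}-1)(x_{j-1}+\dots+x_{j-k}),\qquad\text{where }e^{\beta_c\omega}-1=1/k.$$
If $a=b$, then $\phi'(t)=\beta e^{\beta t}$ for $0<t<a$, and $\phi'(t)=\beta\int_{t-a}^t\phi'(v)\,dv$ afterwards. In both recursions the new value is a fixed multiple of an average of earlier values. The multiple is 1 if $\beta=\beta_c$ and exceeds 1 if $\beta>\beta_c$.

If $\beta=\beta_c$, it follows that $ct\le\phi(t)-1\le Ct$ for $t\ge1$. Since $A_0$ grows linearly, $T\wedge\tau$ has exponential tails uniformly in $\tau$, so $\mathrm E_0Z^2\le C$. If $\beta>\beta_c$, then $\phi(\tau)\ge e^{c\tau}$ and $\mathrm E_0Z^2\le\phi(\tau)\mathrm E_0Z=\phi(\tau)$. Substitution in (3.4) finishes the proof. □

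**REMARK.** For $\beta>\beta_c$, take instead $\alpha=\phi(\tau)^{-3/4}$. Then $A_0(\tau)-A_\alpha(\tau)\ge c\tau$, while the divergence between the two samples is at most $ne^{-c\tau}$. Thus, whatever the prior, the posterior cannot concentrate near the true value under both intensities unless $n$ is exponentially large.

**THEOREM 3.2.** *For all $n\ge1$ and $\tau\ge1$, we have $R_n(\tau)\le4e^{\beta\tau}/n$. If $\beta<\beta_c$, then*
$$R_n(\tau)\le C\min\{1,\tau/n\}.$$

The two theorems show that $R_n(\tau)=O(\tau/n)$, uniformly in $n$ and $\tau$, if and only if $\beta<\beta_c$. They do not determine the exact order at $\beta_c$ or the exact exponential rate above it.

We now construct the estimator for $\beta<\beta_c$. Since $A(\tau)=\int e^hm$, the task is to estimate $h$. We write $h$ as the fixed point of a map built from both moments in (2.1), and use Theorem 2.1 to show that the map contracts towards $h$. The map is then iterated on fresh batches of data, a device also used, for example, by Balakrishnan, Wainwright and Yu (2017). We may assume that $n$ exceeds a fixed constant.

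If $a<b$, choose $a<a'<b'<b$ with $\beta<\beta_c(a',b')$, and let $C_1$ be the bound of Theorem 2.1 for $(a',b',\beta)$. Fix $\varepsilon>0$ such that
$$a+2\varepsilon\le a',\qquad b'\le b-2\varepsilon,\qquad8\varepsilon\le b-a,\qquad4\beta\varepsilon C_1\le1.$$
Divide the line into cells $((j-1)w,jw]$. Here $w\le1/2$, and $w\le\varepsilon/2$ if $a<b$. The width $w$ will be fixed in Lemma 2. Until then, constants do not depend on it. For a cell $I$, let $s_I$ be its right endpoint and put $m(I)=\int_Im$.

Let $\hat m_I$ be the average of $N_i(I)$ over a pilot batch of $\lfloor n/4\rfloor$ paths. We condition on this batch and suppose that
$$|\hat m_I-m(I)|\le w^3\quad\text{for every cell }I.\tag{3.5}$$
Call $I$ *heavy* if $\hat m_I\ge2w^2$, and *light* otherwise. A heavy cell has $m(I)\ge w^2$ and $|\hat m_I/m(I)-1|\le w$. A light cell has $m(I)\le3w^2$.

Define an upper bound $u$ for $h$ as follows. On light cells put $u=\beta b+1$. On a heavy cell $I$ put
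$$u=\min\{\beta b+1,\ \log(\beta w/\hat m_I)+(\beta+2)w\}.$$
For $t\in I$ we have $\beta w\ge\int_Ie^hm\ge m(I)e^{h(t)-\beta w}$. Therefore
$$-1+w\le h\le u-w.\tag{3.6}$$
The measure $\nu(dv)=e^{u(v)}m(v)\,dv$ has density at most $C$, and
$$\nu(I)\le\beta w+Cw^2\ \text{ for heavy }I,\qquad\nu(I)\le Cw^2\ \text{ for light }I.\tag{3.7}$$

For a heavy cell $J$, let $W_J$ be the union of the cells $I$ such that $t-s\in[a+\varepsilon,b-\varepsilon]$ for all $s\in I$ and $t\in J$. If $a=b$, put $W_J=\varnothing$. Call $(I,J)$ a *linked pair* if both cells are heavy and $I\subset W_J$, and write $q_{IJ}=q_{s_I,s_J}$. Let $E$ be the union of the heavy cells that lie in no $W_J$. If $a<b$, then $2w\le\varepsilon$ implies that
$$E\text{ contains no two points with distance in }(a+2\varepsilon,b-2\varepsilon).\tag{3.8}$$

The first lemma says that the linked pairs account for almost everything outside $E$. Its proof is in the Appendix.

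**LEMMA 1.** *There are measurable functions $c_{IJ}(t)$, indexed by the linked pairs and determined by $G$ and the heavy cells, such that*
$$\sum_{I,J}|c_{IJ}(t)|\le C,\qquad\int\Big|1_{E^c}\,q_{t,t}-\sum_{I,J}c_{IJ}(t)q_{IJ}\Big|\,d\nu\le Cw.$$
*Moreover, $c_{IJ}(t)=0$ unless $J\subset[t-b,t+b]$.*

For a measurable function $g$ with $-1\le g\le u$, and for linked pairs $(I,J)$, define
$$H_g(s,t)=\int q_{s,t}(v)e^{g(v)}m(v)\,dv,\qquad Q_{IJ}(g)=\int_I\int_Je^{-H_g(s,t)}\frac{m_2(s,t)}{G(t-s)}\,dt\,ds,$$
and
$$F(g)(t)=H_g(t,t)+\sum_{I,J}c_{IJ}(t)\log\frac{Q_{IJ}(g)}{m(I)m(J)}.\tag{3.9}$$
By (2.1), $F(h)=h$.

**LEMMA 2.** *There are $w>0$ and $\theta\in(0,1)$, depending only on $G$ and $\beta$, for which the following holds under (3.5). There exist a function $z$ with $1\le z\le C$ and linear integral operators $K$ and $L$, with $K$ positive, such that*
$$Kz\le\theta z,\qquad|Lf|\le K|f|\quad\text{for bounded }f.$$
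*Their kernels vanish for $|v-t|>2b$. For every $g$ with $-1\le g\le u$, the error $\delta=h-g$ satisfies*
$$|h-F(g)|\le K|\delta|,\qquad|h-F(g)-L\delta|(t)\le C\int_{t-2b}^{t+2b}\delta(v)^2\,dv.\tag{3.10}$$

**PROOF.** Put $f=(e^h-e^g)m$, so that $|f|\,dv\le|\delta|\,d\nu$. Let
$$\Delta(s,t)=H(s,t)-H_g(s,t)=\int q_{s,t}f\,dv.$$
By (2.1), the logarithm in (3.9) is $\log\langle e^\Delta\rangle_{IJ}$, where $\langle\cdot\rangle_{IJ}$ is the average over $I\times J$ with weight $m(s)m(t)$. It lies between the extreme values of $\Delta$ on $I\times J$. It therefore differs from $\int q_{IJ}f\,dv$ by at most $\int o_{IJ}|\delta|\,d\nu$, where
$$o_{IJ}(v)=\sup_{s\in I,\,t\in J}|q_{s,t}(v)-q_{IJ}(v)|.$$
Since $\bar G$ is monotone, $\int o_{IJ}\,dv\le2w$. The first inequality in (3.10) thus holds if $K$ has the following kernel with respect to $\nu$:
$$1_E\,q_{t,t}+\Big|1_{E^c}\,q_{t,t}-\sum c_{IJ}(t)q_{IJ}\Big|+\sum|c_{IJ}(t)|\,o_{IJ}.\tag{3.11}$$
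This kernel is supported in $[t-2b,t+b]$. By Lemma 1, its last two terms have $\nu$-integral at most $Cw$.

Define $z$ by
$$z(t)=1+\beta\int_Eq_{t,t}(v)z(v)\,dv.$$
If $a=b$, then $z\le1/(1-\beta b)$. If $a<b$, put $z^*=\sup_Ez$, which is finite because $E$ is bounded. By (3.8),
$$z(t)\le1+2\beta\varepsilon z^*+\beta\int_{E\cap[t-a',t]}z(v)\,dv,\qquad t\in E.$$
Iterating this inequality and applying Theorem 2.1 to the closure of $E$ gives $z^*\le C_1(1+2\beta\varepsilon z^*)$. Hence $z^*\le2C_1$, and $z\le1+2\beta bC_1$ everywhere.

In both cases $z$ is $C$-Lipschitz, by the argument used for $h$. Thus $q_{t,t}z$ has variation at most $C$ and is supported in an interval of length $b$. Summing over cells and using (3.7), we obtain
$$\int_Eq_{t,t}z\,d\nu\le\beta\int_Eq_{t,t}z\,dv+Cw=z(t)-1+Cw.$$
Therefore $Kz\le z-1+Cw$. Fix $w$ so that $Cw\le1/2$. Since $z\le C$, we get $Kz\le\theta z$ for a constant $\theta<1$.

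Finally, let
$$L\delta(t)=\int\Big\{q_{t,t}(v)-\sum c_{IJ}(t)\langle q_{\cdot,\cdot}(v)\rangle_{IJ}\Big\}\delta(v)\lambda(v)\,dv.$$
The expression in braces is bounded in absolute value by (3.11), and $\lambda\,dv\le d\nu$. So $L$ is dominated by $K$. The second inequality in (3.10) follows from the expansions
$$f=\lambda\delta+O(\delta^2),\qquad\log\langle e^\Delta\rangle_{IJ}=\langle\Delta\rangle_{IJ}+O\Big(\sup_{I\times J}\Delta^2\Big)$$
and the Cauchy–Schwarz inequality. □

From now on $w$ is fixed. To estimate $F(g)$, take two new independent batches $(N_i')$ and $(N_i'')$, each of size $n'$, with averages $\bar N'$ and $\bar N''$. Put
$$\hat H(s,t)=\int q_{s,t}\,e^g\,d\bar N',\qquad\hat Q_{IJ}=\frac1{n'}\sum_i\int_I\int_J\frac{e^{-\hat H(s,t)}}{G(t-s)}\,dN_i''(t)\,dN_i''(s).$$
Let $\eta=\frac12w^4\exp(-\beta be^{\beta b+1})$ and $\operatorname{lg}x=\log\max(x,\eta)$. Define
$$\hat F(g)(t)=\hat H(t,t)+\sum_{I,J}c_{IJ}(t)\{\operatorname{lg}\hat Q_{IJ}-\operatorname{lg}\bar N''(I)-\operatorname{lg}\bar N''(J)\}.$$

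**LEMMA 3.** *Under (3.5), for a fixed $g$ with $-1\le g\le u$,*
$$\mathrm E\{\hat F(g)(t)-F(g)(t)\}^2\le C/n',\qquad|\mathrm E\hat F(g)(t)-F(g)(t)|\le C/n'.$$
*The variables $\hat F(g)(t)$ and $\hat F(g)(t')$ are independent if $|t-t'|>4b$.*

This lemma is also proved in the Appendix.

**PROOF OF THEOREM 3.2.** The proportion $\hat S$ of paths without a registration has mean $S=e^{-A(\tau)}$, and $\operatorname{Var}(\hat S/S)\le e^{\beta\tau}/n$. Since $\min\{1,\log^2x\}\le4(x-1)^2$, the estimator $-\log\hat S$, defined arbitrarily when $\hat S=0$, proves the first assertion.

Let $\beta<\beta_c$. By Chebyshev's inequality and a union bound, (3.5) fails with probability at most $C\tau/n$. As the loss is at most 1, it suffices to bound the conditional risk given a pilot batch satisfying (3.5).

Put $\rho=\theta^{-1/2}$ and $n_j=\lceil\rho^j\rceil$. Let $\ell$ be the largest integer with $2\sum_{j=1}^\ell n_j\le n/2$, so that $\rho^\ell\ge cn$. Starting from $g_0=0$, define
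$$g_j=\min\{u,\max\{-1,\hat F_j(g_{j-1})\}\},\qquad j=1,\dots,\ell,$$
where $\hat F_j$ uses two fresh batches of size $n_j$. Let $\bar N$ be the average of $\lfloor n/4\rfloor$ paths not yet used. The estimator is
$$\hat A=\int_0^\tau e^{g_\ell(t)}\,d\bar N(t).$$

Write $\delta_j=h-g_j$ and $\delta_j^*=h-\hat F_j(g_{j-1})$. By (3.6),
$$|\delta_j|\le|\delta_j^*|,\qquad|\delta_j-\delta_j^*|\le(\delta_j^*)^2/w.\tag{3.12}$$
For a random function $f$ and $i=1,2$, put $\|f\|_i=\sup_t\{\mathrm E|f(t)|^i\}^{1/i}/z(t)$. By Minkowski's inequality, $K$ and $L$ have operator norm at most $\theta$ in both norms. Lemmas 2 and 3 give
$$\|\delta_j^*\|_2\le\theta\|\delta_{j-1}\|_2+C\rho^{-j/2}.$$
Since $\theta\rho^{1/2}<1$, induction yields
$$\|\delta_j\|_2\le\|\delta_j^*\|_2\le C\rho^{-j/2}.\tag{3.13}$$

Integrating (3.13) would give only the bound $C\tau^2/n$, so we separate the noise from the bias. Let $\xi_j$ be $\delta_j^*$ minus its conditional expectation given the earlier batches. By (3.10), (3.12), (3.13) and Lemma 3,
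$$\delta_j=L\delta_{j-1}+\xi_j+r_j,\qquad\|\xi_j\|_2\le C\rho^{-j/2},\qquad\|r_j\|_1\le C\rho^{-j}.$$
As $\theta\rho<1$, it follows that
$$\delta_\ell=\sum_{j=1}^\ell L^{\ell-j}\xi_j+r,\qquad\|r\|_1\le C\theta^\ell+C\sum_{j=1}^\ell\theta^{\ell-j}\rho^{-j}\le C/n.\tag{3.14}$$

The variables $\xi_j(t)$ are centered, and they are uncorrelated at distances exceeding $4b$. Hence $L^i\xi_j(t)$ and $L^i\xi_j(t')$ are uncorrelated when $|t-t'|>4b(i+1)$. Therefore
$$\Big\{\mathrm E\Big(\sum_{j=1}^\ell\int_0^\tau\lambda\,L^{\ell-j}\xi_j\,dt\Big)^2\Big\}^{1/2}\le C\sum_{j=1}^\ell\{\tau(\ell-j+1)\}^{1/2}\theta^{\ell-j}\rho^{-j/2}\le C(\tau/n)^{1/2}.\tag{3.15}$$

Restrictions of $N$ to sets more than $b$ apart are independent, so the conditional variance of $\hat A$ given $g_\ell$ is at most $C\tau/n$. Also,
$$\mathrm E(\hat A\mid g_\ell)-A(\tau)=\int_0^\tau\lambda(e^{-\delta_\ell}-1)\,dt=-\int_0^\tau\lambda\delta_\ell\,dt+O\Big(\int_0^\tau\delta_\ell^2\,dt\Big).$$
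By (3.13)–(3.15), we can thus write $\hat A-A(\tau)=B_1+B_2$ with $\mathrm EB_1^2\le C\tau/n$ and $\mathrm E|B_2|\le C\tau/n$. The inequality $\min\{1,(B_1+B_2)^2\}\le2B_1^2+2|B_2|$ completes the proof. □

## 4. Examples

We first evaluate the critical intensity. The other three examples show which features of the model are needed for the exponential lower bound. The locked times remain bounded, with a known distribution.

**EXAMPLE 1.** *Values of the critical intensity.* If $b\ge2a$, every term in (2.2) vanishes. Then $R_n(\tau)$ has order $\min\{1,\tau/n\}$ for every $\beta$.

If $1.025a\le b<2a$, the maximum is attained at $k=1$. This follows by direct comparison for $k=2$, and from $(2k+1)\log(1+1/k)>2$ for $k\ge3$. Hence
$$\beta_c=\frac{3\log2}{2a-b}.$$
For instance, let $\beta=5$. A fixed small risk requires a number of paths linear in $\tau$ if the locked times are uniform on $[1,2]$. It requires an exponential number if they are uniform on $[1,1.5]$, although this counter loses fewer arrivals.

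Since $(2k+1)\log(1+1/k)$ tends to 2 from above, we have $\beta_c(a,b)>2/a$ whenever $0<a<b$, and $\beta_c(a,b)\to2/a$ as $b\downarrow a$. An arbitrarily small random extension of a constant locked time therefore more than doubles the critical intensity. The constant in Theorem 3.2 is not uniform in this limit.

**EXAMPLE 2.** *Observed locked periods.* Suppose that $Y$ is recorded, for a counter of either type. Use (1.1) with $c(t)\equiv1$ and $A^0(t)=t$. Its error is
$$\int_0^\tau\frac{1-\lambda}{1+Y_\bullet}\,dt+\int_0^\tau\frac{dN_\bullet-Y_\bullet\lambda\,dt}{1+Y_\bullet}.$$
The variable $Y_\bullet(t)$ is binomial with success probability at least $e^{-\beta b}$. Thus $\mathrm E(1+Y_\bullet(t))^{-i}\le Cn^{-i}$ for $i=1,2$. The first integral has second moment at most $C\tau^2/n^2$, and the second is a martingale integral with variance at most $C\tau/n$. The truncated risk is at most $C\tau/n$ for every $\beta$.

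**EXAMPLE 3.** *Type I counter with unobserved locked times.* This is the counter in Example 5 of Kim (1999), with the locked times removed from the data. The locked periods are disjoint, so
$$y(t):=\mathrm EY(t)=1-\int q_{t,t}(v)m(v)\,dv\ge e^{-\beta b},\qquad\lambda=m/y,$$
where $m$ is now the mean density of this counter. Estimate $y$ from half of the paths by $\hat y(t)=1-\int q_{t,t}\,d\bar N'$, and use the other half to form
$$\hat A=\int_0^\tau\frac{d\bar N''}{\max(\hat y,e^{-\beta b}/2)}.$$

An interval of length $b$ without arrivals resets the counter. A stretch of length $x$ fails to contain one with probability at most $Ce^{-cx}$. Covariances of bounded integrals over unit intervals therefore decay exponentially, and $\operatorname{Var}\int f\,dN\le C\tau\sup|f|^2$. The conditional variance of $\hat A$ given $\hat y$ is thus at most $C\tau/n$.

Now expand the conditional mean of $\hat A$ in $\hat y-y$. The linear term is centered with variance at most $C\tau/n$, and the remainder has expected absolute value at most $C\tau/n$. The truncated risk is again at most $C\tau/n$ for every $\beta$.

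**EXAMPLE 4.** *Intensities bounded away from zero.* For $a<b$, the intensities used in Theorem 3.1 are trains of pulses. Suppose instead that $0<\lambda_*\le\lambda\le\beta$ on $[0,\tau]$, for a fixed $\lambda_*$. If $w$ is small, every cell inside $[0,\tau]$ is heavy under (3.5). Then $E$ lies in a terminal interval of length at most $2b$, and the function $z$ in Lemma 2 is at most $e^{2\beta b}$ by Gronwall's inequality.

The condition $\beta<\beta_c$ was used only to bound $z$. Taking $\varepsilon=(b-a)/8$, we obtain risk $O(\tau/n)$ on this smaller class for every $\beta$, with a constant that also depends on $\lambda_*$.

## APPENDIX

### A.1. Proof of Lemma 1

If $a=b$, then $E^c$ consists of light cells, and the assertion follows from (3.7).

Let $a<b$. The sets $W_J$ are intervals of a common length, which lies between $(b-a)/2$ and $b$. Choose a minimal subfamily with the same union. Each point lies in at most two of its members, so at most $C$ members meet any interval of length $b$. Removing from each member its overlap with the preceding one gives disjoint intervals $W_J'\subset W_J$ with the same union. Put $c_{IJ}(t)=0$ unless $J$ belongs to the subfamily and $W_J'$ meets $[t-b,t]$. The last condition implies $J\subset[t-b,t+b]$.

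Fix such a $J$, and define on $W_J$
$$\gamma(v)=\frac{1_{W_J'}(v)\,q_{t,t}(v)}{\bar G(s_J-v)}.$$
The denominator is monotone and at least $\bar G(b-\varepsilon)>0$. Hence the supremum and the variation of $\gamma$ are at most $C$.

Let $I_1,\dots,I_j$ be the heavy cells in $W_J$, from left to right. If there are none, no coefficients are needed. Otherwise set $\gamma_1=\gamma_{j+1}=0$, $\gamma_i=\gamma(s_{I_i})$ for $2\le i\le j$, and
$$c_{I_iJ}(t)=\gamma_i-\gamma_{i+1},\qquad1\le i\le j.$$
Then $\sum_i|c_{I_iJ}(t)|\le C$. By telescoping,
$$\sum_ic_{I_iJ}(t)q_{I_iJ}(v)=\bar G(s_J-v)\sum_{i=2}^j\gamma_i\,1\{s_{I_{i-1}}<v\le s_{I_i}\}.$$

We compare this function with $1_{W_J'}q_{t,t}$. Both vanish outside $W_J$. On $I_i$ with $i\ge2$, they differ by at most the oscillation of $\gamma$ on $I_i$. These oscillations sum to at most $C$, and each cell has $\nu$-measure at most $Cw$. On $I_1$ and on the light cells of $W_J$, the difference is at most $C$, and these cells have total $\nu$-measure at most $Cw$ by (3.7). The distance between the two functions in $L^1(\nu)$ is therefore at most $Cw$.

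Summing over the at most $C$ relevant cells $J$ proves the lemma, because $E^c$ differs from $\bigcup W_J'$ only by light cells. □

### A.2. Proof of Lemma 3

The number of registrations in an interval is at most the number of arrivals, so its moments are bounded on intervals of bounded length. The estimator $\hat H(s,t)$ is nonnegative and unbiased for $H_g(s,t)$, with variance at most $C/n'$. Hence
$$\mathrm E(e^{-\hat H}-e^{-H_g})^2\le C/n',\qquad|\mathrm Ee^{-\hat H}-e^{-H_g}|\le C/n'.$$
On a linked pair, $G(t-s)\ge G(a+\varepsilon)>0$. Given the first batch, $\hat Q_{IJ}$ therefore has variance at most $C/n'$ and mean
$$\int_I\int_Je^{-\hat H(s,t)}\frac{m_2(s,t)}{G(t-s)}\,dt\,ds.$$
It follows that $\hat Q_{IJ}$ estimates $Q_{IJ}(g)$ with mean squared error and absolute bias at most $C/n'$. The same is true of $\bar N''(I)$ and $\bar N''(J)$ as estimators of $m(I)$ and $m(J)$.

All three targets are at least $2\eta$, because heavy cells have $m(I)\ge w^2$ and $H_g\le\beta be^{\beta b+1}$. For $x_0\ge2\eta$ and $x\ge0$,
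$$|\operatorname{lg}x-\log x_0|\le C|x-x_0|,\qquad\Big|\operatorname{lg}x-\log x_0-\frac{x-x_0}{x_0}\Big|\le C(x-x_0)^2.$$
Together with $\sum|c_{IJ}(t)|\le C$, these inequalities give both error bounds.

Finally, $\hat F(g)(t)$ uses only registrations in $[t-2b,t+b]$. These are determined by the arrivals in $[t-3b,t+b]$ and their locked times, which proves the independence assertion. □
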